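# Data-driven Synchronization for Network Systems with Unknown Topology: Sharp Bounds on the Data Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $p$ identical discrete-time LTI systems that exchange relative states over a connected undirected graph with nonnegative weights. When neither the model nor the graph is known, a gain is guaranteed to work only if it synchronizes every network consistent with the measurements. We study how long a trajectory must be for such a gain to exist. The systems are controllable, with $n$ states and $m$ independent inputs, and $p\ge(n+1)(m+1)$. For noiseless data and spectral radius at most one, almost every input of length $n+1$ suffices. For exponentially unstable systems with optimal gain margin $\gamma$, one online experiment succeeds within $\frac{2\kappa}{\kappa+\gamma}\frac pm+O(p^{0.9})+n$ steps on every graph with eigenratio $\kappa<\gamma$. On the uniformly weighted complete graph, no trajectory does better to leading order. For single-input systems without stable eigenvalues, this is the fraction $1-1/|\det A|$ of the length needed to identify that graph. With entrywise bounded noise on the relative states, the same graph requires exponentially long data unless the systems are stable. We find the exponent when the noise happens to vanish.

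## 1. Introduction

Whether identical linear systems can be synchronized depends on the individual dynamics and on the network together. In discrete time, the eigenratio of the graph Laplacian must be matched by the gain margin of the systems, and instability limits this margin (You and Xie, 2011; Gu et al., 2012). Designs based on this principle need both a model and information about the graph.

The informativity framework of van Waarde et al. (2020) replaces a model by the set of all models that explain the data. It has been applied to heterogeneous networks by Jiao et al. (2021) and Eising and Cortés (2022). For homogeneous networks with a *known* topology, Li and Camlibel (2025) characterized when noiseless data are informative for synchronizability. They left unknown topologies and noisy data open. Recent work treats structural priors in system analysis (Zhang et al., 2026) and shortest experiments for stabilizing a single system (Peregudin and Dinh, 2026).

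An unknown topology can be identified first. Van Waarde et al. (2019) characterized when this is possible and showed that the sign pattern of a Laplacian can help. However, identification may take a trajectory whose length is proportional to the number $p$ of systems. Randomized algorithms can find a spanning forest or a spectral approximation from matrix-vector products (Auza and Lee, 2021; Jambulapati et al., 2023). They are allowed to fail with some probability, so they do not give a guarantee for all consistent networks. For deterministic spectral approximation, Jin et al. (2024) proved a lower bound for queries to single entries.

This leaves the question behind the informativity framework: *how much cheaper is synchronizing a network than identifying it?* For undirected networks of controllable systems, we find three regimes.

1. With noiseless data and no exponentially unstable mode, the required length does not depend on $p$ (Theorem 1).
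2. With noiseless data and an exponentially unstable mode, it is linear in $p$ in the worst case. We give one experiment for all graphs whose eigenratio is below the gain margin. Its leading constant is optimal on the complete graph (Theorem 2), and optimal in the worst case for verifying a prescribed gain (Theorem 3).
3. With bounded noise and systems that are not asymptotically stable, it is exponential in $p$ on the complete graph (Theorem 5).

The second regime rests on a result about graphs alone (Theorem 4). Deterministically chosen products with $\tau p+O(p^{0.9})$ vectors confine any weighted Laplacian between $\tau\hat C$ and $(2-\tau)\hat C$, for a computed matrix $\hat C$. Fewer than $\tau p-1$ products cannot do so in general. To our knowledge, neither this result nor the sharp constants above were known.

Section 2 collects the model-based facts. Sections 3 and 4 treat noiseless and noisy data. Section 5 works out an example, and Section 6 concludes.

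### Notation

We write $\bar p=\{1,\dots,p\}$. The indicator vector of $S\subseteq\bar p$ is $\mathbb 1_S$, the all-ones vector is $\mathbb 1$, and $e_i$ is the $i$th unit vector. Inequalities between symmetric matrices refer to the semidefinite order. The spectral radius of $A$ is $\rho(A)$, and $M(A)$ is the product of $\max\{1,|\sigma|\}$ over its eigenvalues $\sigma$, with multiplicity.

The set $\mathcal L_p$ of *Laplacians* consists of the symmetric $p\times p$ matrices $C$ with $C\mathbb 1=0$ and weights $w_{ij}=-c_{ij}\ge0$ for $i\ne j$. Eigenvalues are ordered as $0=\lambda_1(C)\le\dots\le\lambda_p(C)$. A connected graph has *eigenratio* $\kappa(C)=\lambda_p(C)/\lambda_2(C)$. The matrix $\Pi=I-\mathbb 1\mathbb 1^\top/p$ is the Laplacian of the complete graph with weights $1/p$.

## 2. Synchronization for network systems

Let $C\in\mathcal L_p$, and consider the systems
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=\sum_{j=1}^p c_{ij}x_j(k),\qquad i\in\bar p,$$
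with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. A gain $K$ *synchronizes* the network if, under the protocol $u_i=Ky_i$, all differences $x_i-x_j$ tend to zero from every initial state. Diagonalizing $C$ shows that this holds exactly when
$$A+\lambda_i(C)BK\ \text{ is Schur for } i=2,\dots,p. \tag{1}$$

The *optimal gain margin* $\gamma$ of $(A,B)$ is the supremum of $\beta/\alpha$ over all intervals $[\alpha,\beta]\subset(0,\infty)$ on which $A+\lambda BK$ is Schur for some fixed $K$. By rescaling $K$, every interval with $\beta/\alpha<\gamma$ admits such a gain. The following facts are essentially known (see You and Xie, 2011; Gu et al., 2012).

**Proposition 1.** *Let $(A,B)$ be controllable, $\rho=\rho(A)$ and $M=M(A)$.*

*(a) We have $\gamma\ge(M+1)/(M-1)$. In particular, $\gamma=\infty$ if $\rho\le1$.*

*(b) If $\rho>1$, then $\gamma\le(\rho+1)^2/(\rho-1)^2$.*

*(c) Suppose that $m=1$, $\rho>1$, and $A$ has no eigenvalue in the open unit disc. Then equality holds in (a). Moreover, $\beta/\alpha<\gamma$ whenever $0<\alpha<\beta$ and both $A+\alpha BK$ and $A+\beta BK$ are Schur.*

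**Proof.** (a) If $A$ is Schur, take $K=0$. Otherwise, take $\zeta>0$ such that $(1+\zeta)A$ has no eigenvalue on the unit circle. Let $(A_u,B_u)$ be the antistable part of $((1+\zeta)A,B)$, and put $M_u=|\det A_u|$. There is $W>0$ with $\Omega:=A_uWA_u^\top=W+B_uB_u^\top$. Taking determinants gives $\det(I-B_u^\top\Omega^{-1}B_u)=M_u^{-2}$, so $B_u^\top\Omega^{-1}B_u\le(1-M_u^{-2})I$. Hence $A_\lambda=A_u-\lambda B_uB_u^\top\Omega^{-1}A_u$ satisfies
$$A_\lambda WA_\lambda^\top\le W+\big((1-\lambda)^2-\lambda^2M_u^{-2}\big)B_uB_u^\top .$$
Thus $\rho(A_\lambda)\le1$ on $[M_u/(M_u+1),M_u/(M_u-1)]$. Dividing by $1+\zeta$ yields a gain for $(A,B)$ on this interval. Now let $\zeta\to0$.

(b) If $K$ works on $[\alpha,\beta]$ with $\alpha<\beta$, then $\operatorname{tr}(A+\lambda BK)^k$ is a polynomial in $\lambda$ of degree at most $k$, bounded by $n$ on that interval. The extremal property of Chebyshev polynomials gives $|\operatorname{tr}A^k|\le ng^k$, where $g=(\sqrt\beta+\sqrt\alpha)/(\sqrt\beta-\sqrt\alpha)$. Hence $\rho\le g$, which is the claim.

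(c) The function $\det(A+\lambda BK)$ is affine in $\lambda$ and has modulus below one at $\alpha$ and $\beta$. Therefore $M=|\det A|<(\beta+\alpha)/(\beta-\alpha)$. ∎

## 3. Data-driven synchronization with unknown topology

From now on, the true network $(A_{\rm true},B_{\rm true},C_{\rm true})$ is unknown. The symbols $\rho$, $\gamma$ and $\kappa$ refer to it, and the following assumption is in force.

**Assumption 1.** The pair $(A_{\rm true},B_{\rm true})$ is controllable, $B_{\rm true}$ has rank $m$, the graph of $C_{\rm true}\in\mathcal L_p$ is connected, and $p\ge(n+1)(m+1)$.

Before the protocol is switched on, the systems apply test inputs and record their signals. Let $X(k)$, $U(k)$ and $Y(k)$ be the matrices whose $i$th rows are $x_i(k)^\top$, $u_i(k)^\top$ and $y_i(k)^\top$. The data $\mathcal D$ of *length* $T$ consist of $X(k)$ and $Y(k)$ for $0\le k\le T$, and $U(k)$ for $0\le k<T$. The initial state is arbitrary. The data-consistent systems and topologies form the sets
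$$\Sigma_{\mathcal D}=\{(A,B):X(k+1)=X(k)A^\top+U(k)B^\top\text{ for all }k<T\},$$
$$\mathcal C_{\mathcal D}=\{C\in\mathcal L_p:Y(k)=CX(k)\text{ for all }k\le T\}.$$

**Definition 1.** The data *certify* $K$ if (1) holds for all $(A,B)\in\Sigma_{\mathcal D}$ and all $C\in\mathcal C_{\mathcal D}$. They are *informative for synchronizability* if they certify some gain.

An *online experiment* chooses each $U(k)$ from the data collected so far, as in van Waarde (2022). Our lower bounds hold for every trajectory, however it was produced.

**Theorem 1.** *If $\rho\le1$, then for Lebesgue almost every $U(0),\dots,U(n)$ the data of length $n+1$ are informative for synchronizability.*

An exponentially unstable mode changes the answer. Below, $c$ denotes an absolute constant.

**Theorem 2.** *Suppose that $\rho>1$.*

*(a) There is a deterministic online experiment, depending only on $n$, $m$ and $p$, whose data are informative for synchronizability whenever $\kappa<\gamma$ and*
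$$T\ \ge\ \frac{2\kappa}{\kappa+\gamma}\,\frac pm+c\,p^{0.9}+n .$$

*(b) If $C_{\rm true}=a\Pi$ with $a>0$, then all data that are informative for synchronizability satisfy*
$$T\ \ge\ \frac{2}{1+\gamma}\,\frac pm-\frac{n+1}{m}.$$
*Data that identify this $C_{\rm true}$ satisfy $T\ge(p-n-1)/m$.*

Since $\kappa(a\Pi)=1$, the two bounds agree to leading order. In the situation of Proposition 1(c), the shortest informative data on the complete graph have length
$$\Big(1-\frac1{|\det A_{\rm true}|}\Big)\,p+O(p^{0.9})$$
for fixed $n$. For a prescribed gain, we obtain the exact worst-case constant over every spectral class.

**Theorem 3.** *Suppose that $\rho>1$, and fix $K$. Let $(\alpha,\beta)\subset(0,\infty)$ be a connected component of the set of real $\lambda$ for which $A_{\rm true}+\lambda B_{\rm true}K$ is Schur. Let $\alpha<a\le b<\beta$, and put*
$$\tau^*=\max\{\alpha/a,\ 2-\beta/b\}.$$
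*On every network with $a\le\lambda_2(C_{\rm true})\le\lambda_p(C_{\rm true})\le b$, the experiment of Theorem 2 certifies $K$ once $T\ge\tau^*p/m+cp^{0.9}+n$. On at least one of the networks $a\Pi$ and $b\Pi$, no data with $mT\le\tau^*p-n-1$ certify $K$.*

### 3.1 Auxiliary results

The first lemma turns the experiment into a sequence of matrix-vector products.

**Lemma 1.** *(a) If $T\ge n+1$ and the columns of $U(0),\dots,U(n)$ are linearly independent modulo $\operatorname{im}X(0)$, then $\Sigma_{\mathcal D}=\{(A_{\rm true},B_{\rm true})\}$.*

*(b) Every $C\in\mathcal C_{\mathcal D}$ satisfies $CU(k)=C_{\rm true}U(k)$ for $k<T$. This product can be computed once $(A_{\rm true},B_{\rm true})$ is known.*

**Proof.** Write $(A,B)$ for the true pair. Suppose that $X(n)\xi+U(n)\eta=0$. Expanding $X(n)$ in terms of $X(0)$ and the inputs gives $\eta=0$ and $\xi^\top A^jB=0$ for $0\le j<n$. Controllability gives $\xi=0$. Thus $[X(n)\ \ U(n)]$ has full column rank, which proves (a). Part (b) follows from $CU(k)B^\top=Y(k+1)-Y(k)A^\top$ and $\operatorname{rank}B=m$. ∎

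The second lemma hides a cut in the complete graph. Rank-one perturbations were used without sign constraints by van Waarde et al. (2019). We retain the signs through a rounding argument from discrepancy theory (Beck and Fiala, 1981).

**Lemma 2.** *Let $\mathcal Z\subset\mathbb R^p$ be a subspace of dimension $d<p$ that contains $\mathbb 1$. There is $v\perp\mathcal Z$ with $\|v\|_\infty\le1$ and $\|v\|^2\ge p-d$. For $|t|\le1$, the matrix*
$$\Pi_t=\Pi+t\,vv^\top/p$$
*is a Laplacian that agrees with $\Pi$ on $\mathcal Z$. Its eigenvalue for the eigenvector $v$ takes every value in $[d/p,\,2-d/p]$ as $t$ varies.*

**Proof.** Let $v$ be a vertex of the polytope $\mathcal Z^\perp\cap[-1,1]^p$. At least $p-d$ of its entries equal $\pm1$. The off-diagonal entries of $\Pi_t$ are $(tv_iv_j-1)/p\le0$. Finally, $\Pi_t\mathbb 1=0$ and $\Pi_tv=(1+t\|v\|^2/p)v$. ∎

We call a vector $z$ a *probe* and $Cz$ its *answer*. A *probing rule* selects probes in batches, each depending only on the earlier answers.

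**Theorem 4.** *There is an absolute constant $c_0$ such that, for every $p\ge2$, one deterministic probing rule has the following property for all $C\in\mathcal L_p$ and all $\tau\in(0,1]$. After at most $\tau p+c_0p^{0.9}$ probes in at most $c_0p^{0.9}$ batches, it outputs a matrix $\hat C\ge0$ with $\hat C\mathbb 1=0$ and a number $s\in[0,1-\tau]$ such that*
$$(1-s)\hat C\le C'\le(1+s)\hat C \tag{2}$$
*for every $C'\in\mathcal L_p$ that gives the same answers as $C$. Moreover,*
$$\tau\lambda_2(C)\le(1-s)\lambda_2(\hat C),\qquad(1+s)\lambda_p(\hat C)\le(2-\tau)\lambda_p(C). \tag{3}$$
*Conversely, for $C=\Pi$, no set of fewer than $\tau p-1$ probes yields (2) with $s\le1-\tau$.*

**Proof.** For the converse, let $\mathcal Z$ be spanned by $\mathbb 1$ and the probes, and let $d=\dim\mathcal Z$. If $d<p$, apply (2) to the matrices $\Pi_{\pm1}$ of Lemma 2 and evaluate at $v$. This gives $(1-s)(2-d/p)\le(1+s)d/p$. In either case, $d\ge(1-s)p\ge\tau p$.

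For the construction, we may assume that $p$ exceeds an absolute constant, since otherwise we can probe all unit vectors. Put
$$J=\lceil p^{0.1}\rceil,\qquad\epsilon=1/J,\qquad r=J^4,$$
and choose a prime $q\in[\sqrt p,2\sqrt p]$. Then $r\le q$. All ties below are broken in a fixed way.

*Step 1: removing the heavy edges.* The probes in this step form a count-min sketch (Cormode and Muthukrishnan, 2005) built from lines over a finite field (cf. DeVore, 2007).

Identify the nodes with distinct points of $\mathbb F_q^2$, and fix $r$ slopes. For each of the $rq$ lines $\ell$ with these slopes, probe the indicator $\mathbb 1_\ell$ of the nodes on it. Every node lies on $r$ such lines, and two nodes share at most one.

Let $\mathcal C_1$ be the set of Laplacians that give the observed answers. For each pair $i\neq j$, minimize the weight of that pair over $\mathcal C_1$. This is a linear program, and its minimum is attained. Let $\underline C$ be the Laplacian with these minimal weights.

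For every $C'\in\mathcal C_1$, the *residual* $L'=C'-\underline C$ is a Laplacian. Denote its weights by $\omega'_{ij}$, and put
$$\omega'(i,S)=\sum_{j\in S\setminus\{i\}}\omega'_{ij},\qquad d_i'=\omega'(i,\bar p).$$
Unprimed symbols refer to $L=C-\underline C$. Since $\underline C$ is known, probing $C$ amounts to probing $L$. Note that $(L'\mathbb 1_S)_i$ equals $d_i'-\omega'(i,S)$ if $i\in S$, and $-\omega'(i,S)$ otherwise.

The numbers
$$R_i=\frac1{r-1}\sum_{\ell\ni i}(L'\mathbb 1_\ell)_i$$
are known and do not depend on $C'$. The lines through $i$ are disjoint outside $i$, so $\sum_{\ell\ni i}\omega'(i,\ell)\le d_i'$. Consequently,
$$(1-1/r)R_i\le d_i'\le R_i. \tag{4}$$

Now fix $i\ne j$. By the definition of $\underline C$, some residual $L''$ has $\omega''_{ij}=0$. At least $r-1$ lines through $j$ miss $i$, and each of them satisfies $\omega'_{ij}\le\omega'(i,\ell)=\omega''(i,\ell)$. These lines are disjoint outside $j$, so the right-hand sides sum to at most $d_i''\le R_i$. By symmetry,
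$$\omega'_{ij}\le\frac{\min\{R_i,R_j\}}{r-1}. \tag{5}$$

Let $N=\{i:R_i>0\}$. Nodes outside $N$ are isolated in every residual. If $N$ is empty, we output $(\underline C,0)$ and stop. Otherwise, define $\Gamma:\mathbb R^p\to\mathbb R^N$ by $(\Gamma z)_i=\sqrt{R_i}\,z_i$. Then
$$L'=\Gamma^\top(I-G')\Gamma,\qquad G'_{ij}=\frac{\omega'_{ij}}{\sqrt{R_iR_j}}\ \ (i\ne j),\qquad G'_{ii}=1-\frac{d_i'}{R_i}\in[0,1/r].$$
For any $v\in\mathbb R^N$, one probe reveals $Gv$. We refer to this as probing $v$. By (4) and (5), the Frobenius norm of $G$ satisfies
$$\|G\|_F^2\le\frac p{r-1}+\frac p{r^2}\le2\epsilon^4p. \tag{6}$$

*Step 2: choosing representative nodes.* Partition $\bar p$ into $\lceil p/J\rceil$ blocks of at most $J$ nodes, and probe their indicators. This determines $\omega(i,Q)$ for every block $Q$ not containing $i$. By (5), every block satisfies $\omega'(i,Q)\le2\epsilon^3R_i$. By (4), the blocks not containing $i$ therefore carry a total weight of at least $(1-\epsilon)R_i$.

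Give the blocks independent uniform labels in $\{1,\dots,J\}$, and let $H_t$ be the union of the blocks with label at most $t$. For $i\in N$, consider the sum of $\omega(i,Q)$ over the blocks $Q\subseteq H_t$ not containing $i$. Its mean is at least $(t-1)\epsilon R_i$. Its terms are independent, and the squares of their ranges sum to at most $2\epsilon^3R_i^2$.

By Hoeffding's inequality, this sum falls below $(t-2)\epsilon R_i$ with probability at most $e^{-J}$. Similarly, $|H_t|>(t+1)\epsilon p$ has probability at most $e^{-2\epsilon^3p}\le e^{-J}$. Since $(p+1)Je^{-J}<1$, some labeling avoids all these events. The events involve only known numbers, so the rule can select such a labeling. For all $t$, all $i\in N$ and all residuals that give the observed answers, we then have
$$|H_t|\le(t+1)\epsilon p,\qquad\omega'(i,H_t)\ge(t-2)\epsilon R_i. \tag{7}$$

*Step 3: capturing the slow directions.* Probe $e_j$ for all $j\in H_3$. In the manner of a Nyström extension, define for $i\in N$ the known averages
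$$f_i(z)=\frac1{\omega(i,H_3)}\sum_{j\in H_3\setminus\{i\}}\omega_{ij}z_j .$$
Let $\mathcal V_0=\{(\sqrt{R_i}f_i(z))_{i\in N}:z\in\mathbb R^p\}$. Then $\dim\mathcal V_0\le4\epsilon p$ and $\Gamma\mathbb 1\in\mathcal V_0$. By (7) and convexity,
$$\epsilon\sum_{i\in N}R_i\big(z_i-f_i(z)\big)^2\le\sum_{i\in N}\sum_{j\in H_3\setminus\{i\}}\omega_{ij}(z_i-z_j)^2\le2z^\top Lz .$$
Hence
$$\operatorname{dist}(y,\mathcal V_0)^2\le\frac2\epsilon\,y^\top(I-G)y\qquad\text{for all }y\in\mathbb R^N. \tag{8}$$
Probe a basis of $\mathcal V_0$, and then extend it to a probed basis of $\mathcal V=\mathcal V_0+G\mathcal V_0$. From here on, $\mathcal V$ only grows, and $G$ is always known on it.

*Step 4: the stages.* Stage $t=1,\dots,J$ begins by probing those $e_j$, $j\in H_t$, that have not been probed yet. All $e_j$ with $j\in H_t\cap N$ are added to $\mathcal V$. The stage then runs the following round repeatedly.

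Let $P$ be the orthogonal projection onto $\mathcal V$, and form the known matrix
$$\hat C=\underline C+\Gamma^\top(I-PGP)\Gamma .$$
Since $I-PGP=P(I-G)P+(I-P)$ and $\Gamma\mathbb 1\in\mathcal V$, we have $\hat C\ge0$ and $\hat C\mathbb 1=0$. Let $\psi_2,\psi_p\perp\mathbb 1$ be unit eigenvectors for $\lambda_2(\hat C)$ and $\lambda_p(\hat C)$. Probe three vectors of $\mathcal V^\perp$:

- the vectors $(I-P)\Gamma\psi_2$ and $(I-P)\Gamma\psi_p$;
- a unit vector $v\in\mathcal V^\perp$ that maximizes $\|PGv\|$, if $\mathcal V^\perp\neq\{0\}$. It can be computed because $PG=(GP)^\top$ is known.

If one of them satisfies $\|Gv\|>\epsilon^{3/2}\|v\|$, add one such vector to $\mathcal V$ and start a new round. Otherwise, end the stage and output $\hat C$ with $s=1-(t-5)\epsilon$. At the last stage, $C$ is known, and we output $(C,0)$ instead.

The vectors added in the rounds of all stages are mutually orthogonal. By (6), there are at most $\|G\|_F^2/\epsilon^3\le2\epsilon p$ of them. Hence there are at most $2\epsilon p+J$ rounds in total. By the end of stage $t$, the rule has used $t\epsilon p+O(p^{0.9})$ probes in $O(p^{0.9})$ batches.

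*Step 5: the enclosure.* Consider the end of a stage $t<J$, and let $C'$ give the observed answers. Then $G'=G$ on $\mathcal V$. For $z\in\mathbb R^p$, write $y=\Gamma z=u+v$ with $u\in\mathcal V$ and $v\in\mathcal V^\perp$. Put
$$\phi=u^\top(I-G)u+\|v\|^2=y^\top(I-PGP)y\le z^\top\hat Cz .$$
We have
$$z^\top(\hat C-C')z=2v^\top Gu+v^\top G'v. \tag{9}$$

For the first term, write $u=u_0+u_1$ with $u_0\in\mathcal V_0$ and $u_1\in\mathcal V\cap\mathcal V_0^\perp$. Since $Gu_0\in\mathcal V$, we have $v^\top Gu=(PGv)^\top u_1$. The stopping test gives $\|PGv\|\le\epsilon^{3/2}\|v\|$, and (8) gives $\|u_1\|^2\le(2/\epsilon)\,u^\top(I-G)u$. Therefore
$$2|v^\top Gu|\le2\epsilon\phi. \tag{10}$$

For the second term, note that $v$ vanishes on $H_t\cap N$. Using $2|v_iv_j|/\sqrt{R_iR_j}\le v_i^2/R_i+v_j^2/R_j$ together with (4) and (7), we get
$$|v^\top G'v|\le\frac{\|v\|^2}r+\sum_{i\in N\setminus H_t}\frac{d_i'-\omega'(i,H_t)}{R_i}\,v_i^2\le\big(1-(t-3)\epsilon\big)\|v\|^2 .$$
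With (9) and (10), this proves (2).

For $C'=C$ and $z\in\{\psi_2,\psi_p\}$, the stopping test gives the better bound $|v^\top Gv|\le\epsilon\|v\|^2$. Thus $|z^\top(\hat C-C)z|\le3\epsilon\,z^\top\hat Cz$ for these two vectors, and so
$$\lambda_2(C)\le(1+3\epsilon)\lambda_2(\hat C),\qquad\lambda_p(C)\ge(1-3\epsilon)\lambda_p(\hat C). \tag{11}$$

Given $\tau$, take $t=\min\{J,\lceil\tau J\rceil+11\}$. Then $t\epsilon p\le\tau p+12p^{0.9}$. If $t=J$, the output $(C,0)$ satisfies all the claims. Otherwise $1-s\ge\tau+6\epsilon$. It follows that $1-s\ge\tau(1+3\epsilon)$ and $1+s\le(2-\tau)(1-3\epsilon)$, so (11) implies (3). ∎

### 3.2 Proofs of the main results

**Proof of Theorem 1.** Almost every input satisfies the condition of Lemma 1(a). Let $z$ be the first column of $U(0)$. Since the true graph is connected, $C_{\rm true}\mathbb 1_S\ne0$ for every nonempty proper subset $S$ of $\bar p$. Hence almost every $z$ has distinct entries and satisfies $z^\top C_{\rm true}\mathbb 1_S\ne0$ for all such $S$.

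Let $C\in\mathcal C_{\mathcal D}$. By Lemma 1(b), $Cz=C_{\rm true}z$. Thus $C\mathbb 1_S\neq0$ for all such $S$, and the graph of $C$ is connected. Moreover,
$$\sum_{i<j}w_{ij}(z_i-z_j)^2=z^\top C_{\rm true}z,$$
which bounds its weights. So $\mathcal C_{\mathcal D}$ is a compact set of connected Laplacians. Their eigenvalues $\lambda_2,\dots,\lambda_p$ lie in one compact subinterval of $(0,\infty)$, and Proposition 1(a) provides a gain for it. ∎

**Proof of Theorems 2 and 3.** The experiment spends $n+1$ steps identifying the true pair by Lemma 1(a). It then runs the rule of Theorem 4, placing $m$ probes at a time in the columns of $U(k)$. Each batch wastes at most one step. By Lemma 1(b), the answers are available, and every $C\in\mathcal C_{\mathcal D}$ gives the same ones.

Thus, after at most $n+1+\tau p/m+2c_0p^{0.9}$ steps, (2) and (3) provide a known interval that contains $\lambda_2(C),\dots,\lambda_p(C)$ for all $C\in\mathcal C_{\mathcal D}$. This interval lies within
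$$\big[\tau\lambda_2(C_{\rm true}),\ (2-\tau)\lambda_p(C_{\rm true})\big].$$
For Theorem 2(a), take $\tau=\min\{1,\,2\kappa/(\kappa+\gamma)+1/p\}$. Then $(2-\tau)\kappa/\tau<\gamma$, so some gain works on the whole interval. For Theorem 3, take $\tau=\min\{1,\tau^*+1/p\}$. Then $[\tau a,(2-\tau)b]\subset(\alpha,\beta)$. Both upper bounds follow with $c=2c_0+2$.

For the lower bounds, let $C_{\rm true}=a\Pi$. Let $\mathcal Z$ be spanned by $\mathbb 1$ and the columns of $X(0),U(0),\dots,U(T-1)$. It contains the columns of every $X(k)$, and its dimension satisfies $d\le mT+n+1$. If $d<p$, Lemma 2 gives $a\Pi_t\in\mathcal C_{\mathcal D}$ for $|t|\le1$. So identification requires $d=p$.

In all cases, a certified gain must make $A_{\rm true}+\lambda B_{\rm true}K$ Schur on the whole interval $[ad/p,\ a(2-d/p)]$. This forces $2p/d-1\le\gamma$, which proves Theorem 2(b). In Theorem 3, it forces $d/p>\alpha/a$ on the network $a\Pi$. Likewise, it forces $d/p>2-\beta/b$ on the network $b\Pi$. ∎

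**Remark 1.** Once the true pair is known, a local stabilizing feedback can be added to the probes. The answers remain available, because $C_{\rm true}X(k)$ is measured. The unstable modes therefore need not be left to grow during the experiment.

**Remark 2.** In the situation of Proposition 1(c), the leading term of Theorem 2(a) is within a factor two of the worst case for every $\kappa<\gamma$. To see this, take $g=e_1-e_2$ and $C_{\rm true}=\Pi+\frac{\kappa-1}2gg^\top$, and add $g$ to $\mathcal Z$. If $d<p$, the consistent Laplacian $C_{\rm true}-vv^\top/p$ has the eigenvalue $\kappa$ and a further eigenvalue, with eigenvector $v$, of at most $d/p$. Informativity then forces $d>\kappa p/\gamma$, which also holds if $d=p$. Hence $T>\kappa p/\gamma-n-2$.

## 4. Data-driven synchronization with noisy data

We keep the states and inputs exact, but let the exchanged signals be corrupted:
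$$Y(k)=C_{\rm true}X(k)+E(k),\qquad|E(k)|\le\nu\,|X(k)|.$$
Here $|\cdot|$ is the largest absolute entry of a matrix, and $\nu>0$ is known. The set $\mathcal C_{\mathcal D}$ now consists of all $C\in\mathcal L_p$ with $|Y(k)-CX(k)|\le\nu|X(k)|$ for all $k$. Definition 1 is unchanged. Let $\nu_0\in[0,\nu]$ be the smallest level that the actual noise obeys; the designer does not know it.

Define
$$\delta=\frac{\gamma\lambda_2(C_{\rm true})-\lambda_p(C_{\rm true})}{\gamma+1},\qquad h(\theta)=\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta),$$
where $\delta=\lambda_2(C_{\rm true})$ if $\gamma=\infty$. If the interval $[\lambda_2(C_{\rm true}),\lambda_p(C_{\rm true})]$ is widened at both ends by less than $\delta$, its ratio stays below $\gamma$. Also, $h$ is increasing on $(0,1)$, and $h(\theta)\ge\theta^2/2$.

**Theorem 5.** *(a) Suppose that $\rho\ge1$, $p$ is even, $C_{\rm true}=a\Pi$, $\nu<\delta$ and $\nu_0=0$. Then all data that are informative for synchronizability satisfy*
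$$T+1\ \ge\ \frac{e^{p\,h(\nu/\delta)}}{2n(p+1)} .$$

*(b) Let $0<\theta<\theta'<1$, and let $p$ be sufficiently large in terms of $\theta,\theta',n,m$. There is an online experiment of length at most $e^{p\,h(\theta')}$ whose data are informative for synchronizability whenever $\nu+\nu_0\le\theta\delta$.*

*Consequently, under the assumptions of (a), the shortest informative data have length $e^{p(h(\nu/\delta)+o(1))}$ as $p\to\infty$.*

Part (a) also applies to any experiment that must succeed for every admissible noise, since zero noise is admissible. Part (b) uses a covering lemma in the spirit of Dyer et al. (1992).

**Lemma 3.** *Let $0<\theta_1<\theta_2<1$. For all large $p$, there is a set $\mathcal S\subseteq\{-1,1\}^p$ with at most $e^{p\,h(\theta_2)}$ elements such that $\max_{z\in\mathcal S}f^\top z\ge\theta_1\|f\|_1$ for all $f\in\mathbb R^p$.*

**Proof.** Put $\zeta=(\theta_2-\theta_1)/4$. Fix $f$ with $\|f\|_1=1$, and let $z$ be uniform on $\{-1,1\}^p$. Consider the event that $z$ agrees with the signs of $f$ in exactly $\lceil(1+\theta_1+2\zeta)p/2\rceil$ entries, where zero counts as positive. By Stirling's formula, it has probability at least $e^{-ph(\theta_1+3\zeta)}$ for large $p$.

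Given this event, $f^\top z$ is at most one and has mean at least $\theta_1+2\zeta$. So $f^\top z\ge\theta_1+\zeta$ with conditional probability at least $\zeta$.

Draw $\lfloor e^{ph(\theta_2)}\rfloor$ independent copies of $z$. The probability that none satisfies $f^\top z\ge\theta_1+\zeta$ is doubly exponentially small in $p$. The unit sphere of $\|\cdot\|_1$ has a $\zeta$-net in that norm with at most $(3/\zeta)^p$ points. A union bound over this net finishes the proof. ∎

**Proof of Theorem 5.** (a) Put $\theta=\nu/\delta$, and let $v$ be uniform on $\{-1,1\}^p$. For each column $x$ of $X(k)$, the Chernoff bound gives
$$\Pr\big(|v^\top x|>\theta p\,|X(k)|\big)\le2e^{-ph(\theta)} .$$
Also, $\Pr(v^\top\mathbb 1=0)\ge1/(p+1)$. If the claimed bound fails, some $v$ therefore has $v^\top\mathbb 1=0$ and satisfies $|v^\top x|\le\theta p|X(k)|$ for all $n(T+1)$ columns.

Since $\delta\le a$, the matrices $a\Pi+t\,vv^\top/p$ with $|t|\le\delta$ are Laplacians. By the choice of $v$, they belong to $\mathcal C_{\mathcal D}$. A certified gain must thus work for all $\lambda\in[a-\delta,a+\delta]$.

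If $\gamma=\infty$, this interval contains zero, which contradicts $\rho\ge1$. If $\gamma<\infty$, its ratio is exactly $\gamma$. Schur stability is an open condition, so the gain also works on a larger interval. This contradicts the definition of $\gamma$.

(b) Choose $\theta<\theta_1<\theta_2<\theta'$, and take $\mathcal S$ from Lemma 3. Identify the true pair by Lemma 1(a). Then, for each $z\in\mathcal S$ in turn, steer the network in $n$ steps to the state $X=ze_1^\top$. This takes $n+1+n|\mathcal S|\le e^{ph(\theta')}$ steps for large $p$.

Every $C\in\mathcal C_{\mathcal D}$ satisfies $\|(C-C_{\rm true})z\|_\infty\le\nu+\nu_0$ for all $z\in\mathcal S$. By Lemma 3, each row of $C-C_{\rm true}$ has 1-norm at most $\theta\delta/\theta_1<\delta$. This matrix is symmetric, so its spectral norm obeys the same bound. By Weyl's inequality, $\lambda_2(C),\dots,\lambda_p(C)$ lie in a positive interval that does not depend on $C$ and has ratio below $\gamma$. Some gain works on this interval. ∎

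## 5. Illustrative example

Take $p=10^4$ scalar systems with $B_{\rm true}=1$ and $C_{\rm true}=\Pi$. By Lemma 2, identifying this topology takes at least 9998 steps. If $A_{\rm true}=1$, then Theorem 1 shows that two steps suffice for synchronization.

Now let $A_{\rm true}=1.1$, so that $\gamma=21$. Theorem 2(b) gives $T\ge908$. The constant in Theorem 2(a) is too large to be useful at this size, but a simplified version of the experiment works well.

After two identification steps, probe the 404 lines of four slopes in $\mathbb F_{101}^2$. The argument for (4), applied to $C$ itself, bounds all weighted degrees of every consistent graph by $4/3$. Then probe 1213 unit vectors, and put $\tau=0.1213$.

Let $S$ be the set of the remaining nodes. Only weights within $S$ can differ from $1/p$. On zero-sum vectors supported in $S$, every consistent Laplacian acts as $\tau I$ plus a Laplacian with degrees at most $4/3-\tau$. Its other nonzero eigenvalues equal one. Hence all the relevant eigenvalues lie in $[\tau,\,8/3-\tau]$.

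On this interval, $|1.1-0.825\lambda|<1$. The gain $K=-0.825$ is therefore certified after 1619 steps.

Finally, allow noise at level $\nu=0.1$. Then $\nu/\delta=0.11$, and Theorem 5(a) requires $T>10^{21}$, even if the noise happens to vanish.

## 6. Conclusion

We have bounded the data needed to guarantee synchronization when both the system model and an undirected topology are unknown. Without noise, the required length is independent of the network size if no mode is exponentially unstable. Otherwise it is linear in the worst case, with a sharp constant on the complete graph and for verifying a prescribed gain. Entrywise bounded noise makes it exponential on the complete graph, unless the systems are already stable.

The lower bounds concern specific dense networks, and other graphs may need less data. The exact worst-case constant for gain design remains open when $\kappa>1$. So do the best order of the $p^{0.9}$ term and the case of directed topologies.
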